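# An elementary convergence analysis of the maximum entropy capacity control policy

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Maglaras and Eren for their maximum entropy (ME) policy in the two fare-class Littlewood problem with censored sales. High-fare demands are i.i.d. on $\{0,\dots,S-1\}$, and each value up to the smallest optimal protection level $L^*$ has probability greater than $1/S$, as their assumptions imply. We show that the computed protection levels converge to $L^*$ almost surely whenever the optimal level is unique. The proof uses one exchange of probability mass, one counting argument, and the strong law of large numbers.

The statement in their working paper also permits a tie between optimal levels. We show that it is false in every such case, but that the computed levels are still eventually optimal. With or without a tie, the forecast converges to the true distribution below $L^*$.

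**Keywords:** Revenue management, censored demand, maximum entropy, protection levels, almost sure convergence.

## 1. Introduction

A firm that forecasts demand from its own sales sees only what its earlier decisions allowed it to see. A low forecast leads to a small allocation of capacity, and the resulting sales may then appear to confirm the forecast. Cooper et al. (2006) showed that feedback between forecasting and control can drive a revenue management system toward persistently poor decisions.

The standard example is an airline that protects some seats on each flight for late, high-fare customers. If all of these seats sell, the airline learns only a lower bound on demand. Maglaras and Eren (2010, 2015) proposed a policy for this problem, and their main theorem asserts that its protection levels converge almost surely to the optimal level $L^*$. This paper gives an elementary proof of that theorem in every case in which it is true, and settles the remaining case.

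**Background on the ME policy:** After each flight, the firm selects the distribution of largest entropy that is consistent with its sales. It computes the optimal protection level for this forecast, and with a prescribed probability it protects one more seat. The extra seat is what allows a demand equal to the computed level to be observed exactly.

The original analysis treats the observation frequencies as a stochastic approximation. It proves three continuity lemmas, passes to a limiting differential equation, establishes stability by a case analysis of a Lyapunov function, and applies a theorem of Kushner and Yin (2003).

**Proposed proof:** We instead compare the forecast with the histogram of the actual demands. The firm cannot see this histogram, but it is always feasible for the ME problem, and it obeys the strong law. Suppose that demands are i.i.d. on $\{0,\dots,S-1\}$, and that each value up to $L^*$ has probability greater than $1/S$. The argument then has two parts.

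1. At values up to $L^*$, the forecast eventually lies below the histogram. Hence the computed level is eventually at least $L^*$.
2. Whenever exact observations of $L^*$ are scarce, the policy protects more than $L^*$ seats often enough to replenish them. If the optimal level is unique, this forces the computed level to be eventually at most $L^*$.

No differential equation, Lyapunov function, continuity property or martingale theorem is needed. The proof also applies unchanged to arbitrary low-fare demand, an extension that the working paper only sketches.

The uniqueness condition does not appear in the working paper, but it cannot be omitted. Under the same assumptions we prove that, when there is a tie, the computed level almost surely exceeds $L^*$ infinitely often, although it eventually stays among the optimal levels.

**Literature survey:** The model, the policy and the convergence statement are due to Maglaras and Eren, whose proof is the only earlier one we know. Our references to their numbered statements, and our remarks about ties, concern the 2010 working paper. Of the 2015 journal version we have consulted only the abstract.

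The closest result for another policy is that of Huh et al. (2011). They use the Kaplan–Meier estimator in the newsvendor problem and prove almost sure convergence to the set of optimal solutions for discrete demand. Our result for ties takes the same form. Van Ryzin and McGill (2000) adjust protection levels directly, without a forecast, and Besbes and Muharremoglu (2013) quantify the cost of censoring. We use none of these results.

The devices in our proof are classical. Exchanging mass between two coordinates is the usual optimality argument for separable objectives over polymatroids; see Fujishige (1980) and Groenevelt (1991). Looking back to the last time a process was above a boundary is familiar from queueing theory, as in Loynes (1962). The entropy inequality used for ties is a special case of one due to Csiszár (1975). We prove each in the form needed. Our contribution is their use, together with the comparison to the demand histogram, to analyze this policy.

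## 2. Capacity control with two fare-classes

### 2.1 The full information benchmark

A flight has $C$ seats. Low-fare customers arrive first and pay $r_2>0$. High-fare customers arrive afterwards and pay $r_1>r_2$. High-fare demand $D$ takes values in $\{0,\dots,S-1\}$, with probabilities $\pi_j$ and distribution function $F$. All distribution functions are zero at $-1$. Until §5.2, capacity is large enough to implement any protection level in $\{0,\dots,S\}$.

Let $\gamma=1-r_2/r_1\in(0,1)$. When low-fare demand is ample, protecting $L$ seats earns $r_2(C-L)+r_1\mathbf E\min(D,L)$ in expectation. Raising $L$ by one changes this by $r_1(\gamma-F(L))$. The optimal levels are therefore the integers from $L^*$ to $L^{**}$, where

$$
L^*=\min\{j:F(j)\ge\gamma\},\qquad L^{**}=\min\{j:F(j)>\gamma\}.
$$

The optimal level is unique exactly when $F(L^*)>\gamma$. We call the other case, $F(L^*)=\gamma$, a *tie*.

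### 2.2 The repeated problem with censored sales

The firm operates flights $k=1,2,\dots$ without knowing $\pi$. The high-fare demands $D^k$ are i.i.d. with law $\pi$, and $Y^k$ denotes the number of seats protected on flight $k$.

**Assumption 1:** Low-fare demand is at least $C$ on every flight.

**Assumption 2:** $\pi_j>1/S$ for $j=0,\dots,L^*$.

Assumption 1 is that of Maglaras and Eren, and we remove it in §5.2. Their second assumption is that $\pi_j>\epsilon$ for $j\le L^*$, with $S\ge 1/\epsilon+1$. This implies ours.

Under Assumption 1, high-fare sales on flight $k$ are $\min(D^k,Y^k)$. The observation is *uncensored* if $D^k<Y^k$, and *censored* otherwise. In particular, the firm cannot distinguish $D^k=Y^k$ from $D^k>Y^k$.

**Problem formulation:** From the first $k$ observations, compute a level $L^k$ such that $L^k\to L^*$ almost surely.

## 3. The policy based on maximum entropy distributions

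Among the first $k$ flights, let $\eta_j^k$ be the fraction with sales equal to $j$, and let $\kappa_j^k$ be the fraction with an uncensored observation equal to $j$. The forecast $p^k$ maximizes $H(p)=-\sum_jp_j\ln p_j$, with $0\ln0=0$, over probability vectors on $\{0,\dots,S-1\}$ satisfying

$$
p_j\ge\kappa_j^k,\qquad \sum_{i\ge j}p_i\ge\sum_{i\ge j}\eta_i^k,\qquad j=0,\dots,S-1. \tag{1}
$$

This is problem (13)–(16) of Maglaras and Eren (2010). They list the tail constraint only at $S-1$ and at positions with a censored observation. At every other position $\eta_j^k=\kappa_j^k$, so the remaining tail constraints follow by downward induction. The feasible set is compact, convex and nonempty (see §4.1). Since $H$ is strictly concave, $p^k$ is well defined.

We carry out the policy's randomization with i.i.d. uniform variables $U^1,U^2,\dots$ on $[0,1]$, independent of the demands. The first level $Y^1$ is arbitrary.

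**Algorithm 1 (Maglaras and Eren).** After flight $k$:

1. Compute $p^k$ and its distribution function $F^k$.
2. Set
$$
L^k=\min\{j:F^k(j)\ge\gamma\},\qquad q^k=\frac{\gamma-F^k(L^k-1)}{p^k_{L^k}}\in(0,1].
$$
3. Protect $Y^{k+1}=L^k+\mathbf 1\{U^{k+1}\le q^k\}$ seats on the next flight.

As in the original theorem, convergence refers to the computed level $L^k$, and not to the randomized level $Y^{k+1}$.

## 4. Convergence analysis of the ME policy

### 4.1 Preliminaries

Let $\hat\pi^k_j$ be the fraction of $D^1,\dots,D^k$ equal to $j$, and let $\hat F^k$ be the corresponding distribution function. We use only two facts about the observations.

- **(F1)** The histogram $\hat\pi^k$ satisfies (1). Indeed, an uncensored observation equals the demand, and sales never exceed demand.
- **(F2)** If $D^k<Y^k$, the observation on flight $k$ is uncensored.

### 4.2 Two deterministic lemmas

The first lemma limits the mass that the forecast can place at a position. The second says that a count which grows at rate $b$ whenever it is behind schedule cannot fall far behind. Both are proved in Appendix B.

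**Lemma 1.** *If $\hat\pi_i^k\ge1/S$ for all $i<j$, then $p_j^k\le\max\{\kappa_j^k,1/S\}$.*

**Lemma 2.** *Let $(K_t)$ be nonnegative and nondecreasing, and let $(\xi_t)$ satisfy $\frac1k\sum_{t\le k}\xi_t\to b>0$. Suppose that, for all large $t$,*

$$
K_t\le bt\quad\Longrightarrow\quad K_{t+1}\ge K_t+\xi_{t+1}.
$$

*Then $\liminf_k K_k/k\ge b$.*

### 4.3 Proof of convergence

**Theorem 1.** *Under Assumptions 1 and 2, if $F(L^*)>\gamma$, then almost surely $L^k=L^*$ for all large $k$. Equivalently, $L^k\to L^*$ almost surely.*

**Proof:** Put $\pi_*=\pi_{L^*}$ and $a=\gamma-F(L^*-1)$, so that $0<a\le\pi_*$. All statements below hold almost surely. The hypothesis $F(L^*)>\gamma$ is used only in Step 3.

*Step 1: eventually $L^k\ge L^*$.* By the strong law, $\hat\pi^k\to\pi$. So for all large $k$, we have $\hat\pi_j^k>1/S$ for every $j\le L^*$. Lemma 1 and (F1) then give

$$
\kappa_j^k\le p_j^k\le\max\{\kappa_j^k,1/S\}\le\hat\pi_j^k,\qquad j\le L^*. \tag{2}
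$$

Thus $F^k(L^*-1)\le\hat F^k(L^*-1)\to F(L^*-1)<\gamma$, and $L^k\ge L^*$ for all large $k$.

By (F2), only finitely many demands below $L^*$ are ever censored. Hence $\hat\pi_j^k-\kappa_j^k\to0$ for $j<L^*$, and (2) yields

$$
p_j^k\to\pi_j\quad(j<L^*),\qquad\text{so that}\qquad \gamma-F^k(L^*-1)\to a. \tag{3}
$$

*Step 2: the value $L^*$ is observed often.* Fix any constant $b>0$ with

$$
b\max\{b,1/S\}<a\pi_*. \tag{4}
$$

Then $b<\pi_*$, so the variables $\xi_t=\mathbf 1\{D^t=L^*,\ U^t\le b/\pi_*\}$ are i.i.d. with mean $b$. Let $K_t=t\kappa^t_{L^*}$ count the uncensored observations of $L^*$.

Suppose that $t$ is large and $K_t\le bt$. By Step 1, either $L^t>L^*$ or $L^t=L^*$. In the second case, (2), (3) and (4) give

$$
q^t=\frac{\gamma-F^t(L^*-1)}{p^t_{L^*}}\ \ge\ \frac{\gamma-F^t(L^*-1)}{\max\{b,1/S\}}\ >\ \frac b{\pi_*}.
$$

In either case, $\xi_{t+1}=1$ implies $Y^{t+1}>L^*=D^{t+1}$. So $K_{t+1}\ge K_t+\xi_{t+1}$ by (F2).

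The strong law for $(\xi_t)$ and Lemma 2 now give $\liminf_k\kappa^k_{L^*}\ge b$. Together with (3) and $p^k_{L^*}\ge\kappa^k_{L^*}$, this shows that

$$
\liminf_{k\to\infty}F^k(L^*)\ge\gamma-a+b. \tag{5}
$$

*Step 3: eventually $L^k\le L^*$.* Since $F(L^*)>\gamma$, we have $a<\pi_*$. Also $1/S<\pi_*$. Thus (4) holds at $b=a$, and therefore at some $b>a$. For this $b$, (5) gives $F^k(L^*)>\gamma$, and so $L^k\le L^*$, for all large $k$. $\square$

Step 1 also proves Corollary 1 of Maglaras and Eren (2010).

**Corollary 1.** *Under Assumptions 1 and 2, with or without a tie, $p_j^k\to\pi_j$ almost surely for every $j<L^*$.*

## 5. Extensions

### 5.1 Model with a tie

The original proof shows that the observation frequencies approach a set on which the forecast satisfies $F^k(L^*)\ge\gamma$. This alone does not determine the limit of the integer $L^k$, because $F^k(L^*)$ may approach $\gamma$ from below. The strict inequality $b>a$ excludes that behavior in Theorem 1. With a tie, the behavior does occur.

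To describe what remains true, we need one more bound, proved in Appendix B. It is not used in Theorem 1.

**Lemma 3.** *If $\hat\pi_j^k>0$, then $p_j^k\ge S^{-1/\hat\pi_j^k}$.*

**Proposition 1.** *Under Assumptions 1 and 2, if $F(L^*)=\gamma$, then almost surely:*

*(a) $L^k>L^*$ infinitely often, so $L^k$ does not converge to $L^*$;*

*(b) $L^*\le L^k\le L^{**}$ for all large $k$.*

**Proof:** (a) By (2), $F^k(L^*)\le\hat F^k(L^*)$ for all large $k$. The sequence

$$
k\big(\hat F^k(L^*)-\gamma\big)=\sum_{t\le k}\big(\mathbf 1\{D^t\le L^*\}-\gamma\big)
$$

is a random walk whose steps have mean zero and variance $\gamma(1-\gamma)>0$. It is negative infinitely often (Appendix A). At every sufficiently late such time, $F^k(L^*)<\gamma$, and hence $L^k>L^*$.

(b) The lower bound is Step 1. In a tie $a=\pi_*$, so every $b\in(0,\pi_*)$ satisfies (4). Letting $b$ increase to $a$ along a sequence in (5) gives $\liminf_kF^k(L^*)\ge\gamma$. Since $L^{**}>L^*$ and $\pi_{L^{**}}>0$, Lemma 3 yields

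$$
\liminf_kF^k(L^{**})\ \ge\ \liminf_k\big(F^k(L^*)+p^k_{L^{**}}\big)\ \ge\ \gamma+S^{-1/\pi_{L^{**}}}\ >\ \gamma.
$$

Thus $L^k\le L^{**}$ for all large $k$. $\square$

Ties are compatible with the original assumptions. For example, take

$$
S=6,\qquad \pi=\left(\tfrac14,\tfrac14,\tfrac18,\tfrac18,\tfrac18,\tfrac18\right),\qquad \gamma=\tfrac12,\qquad \epsilon=\tfrac15.
$$

Here $L^*=1$, $\pi_0=\pi_1>\epsilon$, and $S=1/\epsilon+1$. With ample low-fare demand, all hypotheses of Theorem 1 of Maglaras and Eren (2010) hold, yet almost surely $L^k=2$ infinitely often.

### 5.2 Stochastic low-fare demand and limited capacity

Without Assumption 1, unsold low-fare seats pass to the high-fare class. If low-fare demand is $D_2^k$, the high-fare class finds $X^k=\max\{Y^k,C-D_2^k\}$ seats. Its sales are $\min(D^k,X^k)$, and the observation is uncensored when $D^k<X^k$.

Facts (F1) and (F2) still hold, and the proofs use nothing else about the observations. Therefore Theorem 1, Corollary 1 and Proposition 1 hold under Assumption 2 for any sequence of low-fare demands.

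Moreover, (F2) was applied only to demands of at most $L^*$. The same conclusions therefore hold when $X^k$ is capped at a capacity $C\ge L^*+1$.

## 6. Concluding remarks

Under Assumption 2, the levels computed by the ME policy converge almost surely to $L^*$ if and only if $F(L^*)>\gamma$. With or without a tie, they are almost surely optimal from some flight onward. We make no claim when Assumption 2 fails, or for the buy-up model that Maglaras and Eren explore numerically.

Entropy enters the proof of Theorem 1 only through Lemma 1, which uses only that a small transfer from a larger coordinate to a smaller one improves the objective. The theorem thus remains true if $H$ is replaced by $\sum_j\phi(p_j)$ for any continuous, strictly concave function $\phi$ on $[0,1]$.

## A. Standard results used

Let $Z_1,Z_2,\dots$ be bounded i.i.d. random variables with mean $\mu$ and variance $\sigma^2$. The following results can be found in Durrett (2019).

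- **Strong law of large numbers.** Almost surely, $\frac1k\sum_{t\le k}Z_t\to\mu$.
- **Law of the iterated logarithm.** Almost surely, $\liminf_k(2k\ln\ln k)^{-1/2}\sum_{t\le k}(Z_t-\mu)=-\sigma$. In particular, if $\sigma>0$, the centered sums are negative infinitely often.

The second result is used only in Proposition 1(a).

## B. Proofs

**Proof of Lemma 1:** Drop the superscript $k$, and suppose that $p_j>\max\{\kappa_j,1/S\}$. The entries of $p$ average $1/S$, so some index $i$ has $p_i<p_j$. Take the largest such $i$, and move a small mass from $j$ to $i$. By strict concavity this increases $H$. We obtain a contradiction by checking that (1) still holds.

The coordinate bounds are preserved because $p_j>\kappa_j$. If $i>j$, no tail sum decreases. If $i<j$, only the tails starting at positions $m$ with $i<m\le j$ decrease. By the choice of $i$, every entry of such a tail is at least $p_j>1/S$. The hypothesis and (F1) then give

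$$
\sum_{l\ge m}p_l\ >\ 1-\frac mS\ \ge\ 1-\sum_{l<m}\hat\pi_l\ =\ \sum_{l\ge m}\hat\pi_l\ \ge\ \sum_{l\ge m}\eta_l.
$$

These constraints are slack, so a small enough transfer is feasible. $\square$

**Proof of Lemma 2:** Suppose the implication holds for all $t\ge T$, where $T\ge1$. Given $k\ge T$, let $m$ be the smallest integer in $[T,k]$ such that $K_t\le bt$ whenever $m\le t<k$. Either $m=T$, or $K_m\ge K_{m-1}>b(m-1)$. In both cases $K_m\ge b(m-T)$.

Put $R_t=\sum_{s\le t}(\xi_s-b)$. Summing the increments from $m$ to $k$ gives

$$
K_k\ \ge\ b(m-T)+\sum_{t=m+1}^k\xi_t\ =\ b(k-T)+R_k-R_m.
$$

Since $R_t/t\to0$, we have $\max_{t\le k}|R_t|=o(k)$. Hence $K_k\ge bk-o(k)$. $\square$

**Proof of Lemma 3:** Drop the superscript $k$. By (F1), $(1-s)p+s\hat\pi$ is feasible for $s\in[0,1]$, so the right derivative of its entropy at $s=0$ is nonpositive. This derivative would be $+\infty$ if $p_i=0<\hat\pi_i$ for some $i$. So there is no such $i$, and the derivative equals $\sum_i(\hat\pi_i-p_i)\ln(1/p_i)$, summed over the support of $p$. Therefore

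$$
\hat\pi_j\ln(1/p_j)\ \le\ \sum_i\hat\pi_i\ln(1/p_i)\ \le\ H(p)\ \le\ \ln S,
$$

which is the claim. $\square$
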